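# Optimal Riemannian preconditioning for canonical correlation analysis on a product of generalized Stiefel manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical correlation analysis (CCA) is a basic example of optimization on a product of generalized Stiefel manifolds. Riemannian methods for it are preconditioned through the metric, whose quality is measured by the condition number of the Riemannian Hessian at the optimum. The metrics analyzed so far treat the two factors separately, which has two drawbacks. The condition number is large whenever two of the leading correlations are close, and it stays large even with an exact preconditioner. In this paper we construct smooth metrics that couple the two factors, for any number of correlations. Given a spectral approximation of a Gram matrix, they attain the best possible worst-case condition number, which we determine exactly. Given a random sketch of the data, they attain a condition number that decreases to an absolute constant as the sketch grows, at a rate determined by all the trailing correlations. We prove that no method based on an oblivious sketch improves this rate by more than a constant factor.

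## 1 Introduction

This paper concerns the choice of a Riemannian metric for computing the $p$ leading canonical correlations $\sigma_1>\dots>\sigma_p$ of two matrices $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$. The search space is a product of two generalized Stiefel manifolds, defined by the Gram matrices $\Sigma_{xx}$ and $\Sigma_{yy}$. For tall data, forming these matrices costs as much as a direct method, so the metric must be built from a preconditioner or a sketch. We write $\kappa(g)$ for the condition number of the Riemannian Hessian at the optimum under a metric $g$. It governs the asymptotic rate of Riemannian gradient methods [1, Theorem 4.5.6].

Let $\Sigma=\operatorname{blkdiag}(\Sigma_{xx},\Sigma_{yy})$. For $p=1$, Shustin and Avron [2, Lemma 4.4] proved that a preconditioner with $M\preceq\Sigma\preceq\chi M$ gives

$$\kappa(g)\le\chi\kappa_0,\qquad \kappa_0:=\frac{\sigma_p+\sigma_{p+1}}{\sigma_p-\sigma_{p+1}}.\tag{1.1}$$

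Bounds for $p>1$ were obtained in [3] and improved by Gao, Peng and Yuan [4]. All of these CCA metrics are *product metrics*: they make the tangent spaces of the two factors orthogonal. Every product metric satisfies

$$\kappa(g)\ge\max_{i\le p}\frac{\sigma_i+\sigma_{i+1}}{\sigma_i-\sigma_{i+1}},$$

however much work is spent on it (Lemma 3.4).

We go below this limit by coupling the factors. Put $d=d_x+d_y$ and $m=\max(d_x,d_y)$, pad the list of correlations with zeros to length $m$, and define

$$t_j:=\frac{1-\sigma_j}{1+\sigma_j},\qquad \Delta_j:=1-\frac{t_p}{t_j}=\frac{2(\sigma_p-\sigma_j)}{(1+\sigma_p)(1-\sigma_j)},\qquad \Delta:=\Delta_{p+1}.$$

For $s>0$, let $\theta(s)$ be the unique positive solution of

$$\sum_{j=p+1}^m\frac1{\Delta_j+\theta}=s\theta .\tag{1.2}$$

Note that $\Delta\ge\sigma_p-\sigma_{p+1}$ and $\theta(s)\le\sqrt{m/s}$. We consider three kinds of information.

* **A preconditioner for $\Sigma$.** We attain (1.1) for every $p$, with no dependence on the gaps among $\sigma_1,\dots,\sigma_p$ and at the same order of cost as in [2].

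* **A preconditioner for the Gram matrix $C$ of $[X,-Y]$.** If $M\preceq C\preceq\chi M$, we attain
$$\kappa(g)\le\min\Big\{\chi t_{p+1}\kappa_0,\ \ \frac1\chi+\frac{\chi-\chi^{-1}}{\Delta}\Big\}.\tag{1.3}$$
This is smaller than $\chi\kappa_0$ whenever $\sigma_{p+1}>0$, and it tends to $1$ as $\chi\to1$.

* **A sketch $(SX,SY)$.** If $S$ is Gaussian with $s\gtrsim d$ rows, then with any fixed success probability we attain
$$\kappa(g)=O\Big(1+\frac{\min\{\theta(s),\sigma_{p+1}\}}{\Delta}\Big).\tag{1.4}$$
Fast sketches need only logarithmic factors more rows.

The upper bounds are Theorems 3.5 and 3.6. Theorem 4.5 shows that (1.1) and (1.3) are the exact minimax values over all metrics built from the stated information. Theorem 4.6 shows that (1.4) is minimax optimal up to an absolute constant, for every decay profile of the correlations.

### 1.1 Related Work

**Riemannian Optimization on the Generalized Stiefel Manifold.** The underlying geometry is due to Edelman, Arias and Smith [5]; see also [1]. Their canonical metric already gives separate weights to rotations within a subspace and to motions out of it, as we do. CCA was posed on a product of two generalized Stiefel manifolds in [6], and the components for preconditioned metrics were developed in [2].

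**Riemannian Preconditioning.** Mishra and Sepulchre [7] proposed metrics derived from the Hessian of the Lagrangian, with a weight on the constraint term. Our parameter $\beta$ is a weight of this kind, applied to an inexact Hessian. A Lagrangian-based choice for $p>1$ was left open in [2, Section 3.5]. The bound in [3, Theorem 5] is a gap-dependent constant times $\kappa(\Sigma,M)$, and sketching is used there to control the second factor only. In [4] the constant is improved by left and right preconditioning. That paper also uses coupled Gauss–Newton metrics for tensor completion; our $C$ is the Gauss–Newton matrix of the least-squares form of CCA. Peng and Gao [8] minimize the condition number of trace problems over a parametrized family of formulations, using the spectra of the data. Our lower bounds instead allow all metrics and restrict the information available.

**Sketched and Statistical Preconditioning.** The closest precedent for our upper bounds is due to Garber, Shamir and Srebro [9]. They precondition shift-and-invert systems for PCA by a sample covariance matrix, with an extra shift of the size of the sampling error in operator norm. See [10, 11] for related methods for PCA and CCA. Our shift adapts to the spectrum and can be much smaller than that error. We select it with the barrier function of [12]. Equation (1.2) resembles the critical radius equations of sketched regression [13]. Our probabilistic tools are the matrix product bound of [14], Assouad's method [15], and a theorem of Diaconis and Freedman [16].

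## 2 Preliminaries

### 2.1 Notation and Basic Definitions

For a symmetric positive definite (SPD) matrix $B$, let $\mathrm{St}_B(p,k)=\{U\in\mathbb R^{k\times p}:U^TBU=I_p\}$. Matrix inequalities and eigenvalues of pencils *on a subspace* refer to the restrictions of the quadratic forms to that subspace. For positive definite forms $H$ and $g$, we write $\kappa(H,g)=\max(H/g)/\min(H/g)$.

**Definition 2.1.** Let $s_0\ge16d$ and $0<\eta<1/3$. A random matrix $S\in\mathbb R^{s\times n}$ is *$(s_0,\eta)$-accurate* if, for each fixed $F$ with $n$ rows and at most $d$ columns, with probability at least $1-\eta$,

$$\|F^T(S^TS-I)F\|_2\le\|F\|_2\|F\|_F/\sqrt{s_0}.$$

By [14, Theorems 1 and 9 and Section A.1], the left side is at most $\varepsilon(\|F\|_2^2+\|F\|_F^2/k)$ with probability at least $1-\eta$ for either of the following:

* a normalized Gaussian matrix with $O(\varepsilon^{-2}(k+\log\frac1\eta))$ rows;
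* a subsampled randomized Hadamard transform (SRHT) with $O(\varepsilon^{-2}(k+\log\frac1{\varepsilon\eta})\log\frac k\eta)$ rows.

Take $k=\lceil\|F\|_F^2/\|F\|_2^2\rceil$ and $\varepsilon=\|F\|_F/(2\|F\|_2\sqrt{s_0})$. These sketches are then $(s_0,\eta)$-accurate with $s=O(s_0\log\frac1\eta)$ and $s=O(s_0\log^2\frac{s_0}\eta)$ rows, respectively.

By (1.2), $\theta(s)$ decreases and $s\theta(s)$ increases with $s$. Hence

$$\theta(s/c)\le c\,\theta(s)\qquad(c\ge1).\tag{2.1}$$

### 2.2 CCA as a Riemannian Optimization Problem

Given $\lambda_x,\lambda_y\ge0$, let $\Sigma_{xx}=X^TX+\lambda_xI$ and $\Sigma_{yy}=Y^TY+\lambda_yI$, both assumed SPD. Let $\Sigma_{xy}=X^TY$. The canonical correlations are the singular values of $\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}$. We assume

$$p<\min(d_x,d_y),\qquad 1>\sigma_1>\dots>\sigma_{p+1}\ge0.\tag{2.2}$$

Set

$$A=\begin{bmatrix}0&\Sigma_{xy}\\\Sigma_{xy}^T&0\end{bmatrix},\qquad J=\operatorname{blkdiag}(I_{d_x},-I_{d_y}),\qquad C=\Sigma-A.$$

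A bar denotes conjugation by $J$, so $\bar C=JCJ=\Sigma+A$. With $\mathcal X=[X,-Y]$ and $\Lambda=\operatorname{blkdiag}(\lambda_xI,\lambda_yI)$, we have $C=\mathcal X^T\mathcal X+\Lambda\succ0$.

Fix $N=\operatorname{diag}(\mu_1,\dots,\mu_p)$ with $\mu_1>\dots>\mu_p>0$. As in [2, 3, 4], we minimize

$$f(Z)=-\tfrac12\operatorname{Tr}(Z^TAZN),\qquad Z=\begin{bmatrix}U\\V\end{bmatrix}\in\mathcal M:=\mathrm{St}_{\Sigma_{xx}}(p,d_x)\times\mathrm{St}_{\Sigma_{yy}}(p,d_y).$$

The columns of a minimizer $Z^\star$ are the leading pairs $(u_i,v_i)$ of canonical weights, and $AZ^\star=\Sigma Z^\star\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Since $Z^\star$ is critical, the form $H(\xi)=g(\xi,\operatorname{Hess}f(Z^\star)[\xi])$ does not depend on $g$. It is the second derivative of $f$ along any curve through $Z^\star$ with velocity $\xi$. Thus $\kappa(g)=\kappa(H,g_{Z^\star})$.

## 3 Coupled Geometric Components for CCA

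We first compute $H$, then define metrics of the same shape, and then bound their cost and their condition number. The retractions of [2] do not depend on the metric and can be used unchanged.

### 3.1 Components That Do Not Depend on the Metric

Let $B_Z=\operatorname{blkdiag}(\Sigma_{xx}U,\Sigma_{yy}V)$ and $\mathcal K_Z=\ker B_Z^T$, a subspace of dimension $d-2p$. Write $\mathcal K^\star=\mathcal K_{Z^\star}$. Every tangent vector at $Z$ has a unique representation

$$\xi=\begin{bmatrix}U\Omega\\V\Psi\end{bmatrix}+[k_1,\dots,k_p],\qquad \Omega^T=-\Omega,\quad\Psi^T=-\Psi,\quad k_i\in\mathcal K_Z.\tag{3.1}$$

For $\rho\in\mathbb R^p$ define

$$\mathcal V_\rho(\Omega,\Psi)=\frac12\sum_{i<j}\Big[(\mu_i-\mu_j)(\rho_i-\rho_j)(\Omega+\Psi)_{ij}^2+(\mu_i+\mu_j)(\rho_i+\rho_j)(\Omega-\Psi)_{ij}^2\Big].$$

**Lemma 3.1.** *At $Z^\star$,*

$$H(\xi)=\mathcal V_{(\sigma_1,\dots,\sigma_p)}(\Omega,\Psi)+\sum_{i=1}^p\mu_i\,k_i^T(\sigma_i\Sigma-A)k_i.$$

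*Proof.* Along a curve in $\mathcal M$, each column satisfies $z_i^T\Sigma z_i=2$, so $\ddot z_i^T\Sigma z_i=-\xi_i^T\Sigma\xi_i$. At $Z^\star$ we have $Az_i=\sigma_i\Sigma z_i$, and hence $H(\xi)=\sum_i\mu_i\xi_i^T(\sigma_i\Sigma-A)\xi_i$.

The space $\mathcal K^\star$ is both $\Sigma$-orthogonal and $A$-orthogonal to the vectors $(u_j,0)$ and $(0,v_j)$ with $j\le p$. So the two parts of (3.1) produce no cross terms. The first part contributes

$$\sum_{i,j}\mu_i\big[\sigma_i(\Omega_{ji}^2+\Psi_{ji}^2)-2\sigma_j\Omega_{ji}\Psi_{ji}\big].$$

Combining the terms $(i,j)$ and $(j,i)$ gives $\mathcal V$. ∎

Put $L_i=C-t_i\bar C$, so that

$$\sigma_i\Sigma-A=\frac{\sigma_i}{1-t_i}L_i.\tag{3.2}$$

On $\mathcal K^\star$, the pencil $(A,\Sigma)$ has the eigenvalues $\sigma_j$ for $p<j\le m$ and $-\sigma_j$ for $p<j\le\min(d_x,d_y)$. The corresponding eigenvalues of $(L_p,C)$ are $\Delta_j$ and $1-t_pt_j\ge\Delta_j$. Therefore, on $\mathcal K^\star$,

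$$\pm A\preceq\sigma_{p+1}\Sigma,\qquad t_{p+1}\bar C\preceq C\preceq\bar C/t_{p+1},\qquad L_i\succeq L_p\succeq\Delta C\quad(i\le p).\tag{3.3}$$

### 3.2 The Coupled Metric and Its Gradient

We need smooth surrogates for the correlations that stay ordered on all of $\mathcal M$. Fix any tolerance $0<\nu\le\frac12\min_{i\le p}(\sigma_i-\sigma_{i+1})$. It serves only as a safeguard away from $Z^\star$ and appears in none of the bounds.

Choose a smooth $\phi>0$ with $\phi(x)\ge|x|$ and with equality for $|x|\ge\nu$. For example, take $\sqrt{x^2+b(x)}$ for a bump function $b$. With $E=U^T\Sigma_{xy}V$ and $E_{p+1,p+1}:=0$, set

$$\rho_i(Z)=\sum_{j=i}^p\phi(E_{jj}-E_{j+1,j+1}),\qquad \hat t_i(Z)=\frac{1-\rho_i}{1+\rho_i}.$$

Then $\rho_1>\dots>\rho_p>0$ everywhere. At $Z^\star$ we have $\rho_i=\sigma_i$ and $\hat t_i=t_i$.

Let $M$ be an SPD matrix of order $d$. Call a smooth function $\beta:\mathcal M\to[0,1]$ *admissible* if $M-\beta\hat t_p\bar M\succ0$ on $\mathcal K_Z$ for every $Z$. For such a function define

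$$g^\beta_Z(\xi,\xi)=\mathcal V_\rho(\Omega,\Psi)+\sum_{i=1}^p\mu_i\,k_i^TG_ik_i,\qquad G_i=\rho_i\,\frac{M-\beta\hat t_i\bar M}{1-\beta\hat t_i}.\tag{3.4}$$

**Lemma 3.2.** *Formula (3.4) defines a smooth Riemannian metric on $\mathcal M$. In the coordinates (3.1), the gradient of $f$ is determined by*

$$(\Omega+\Psi)_{ij}=\frac{E_{ij}+E_{ji}}{\rho_i-\rho_j},\qquad(\Omega-\Psi)_{ij}=\frac{E_{ji}-E_{ij}}{\rho_i+\rho_j}\qquad(i<j),$$

$$\begin{bmatrix}G_i&B_Z\\B_Z^T&0\end{bmatrix}\begin{bmatrix}k_i\\y_i\end{bmatrix}=\begin{bmatrix}-Az_i\\0\end{bmatrix}\qquad(i\le p).\tag{3.5}$$

*Proof.* All ingredients of (3.4) are smooth. The ordering of the $\rho_i$ makes $\mathcal V_\rho$ positive definite. Since $\hat t_i\le\hat t_p<1$, admissibility gives $G_i\succ0$ on $\mathcal K_Z$. This also makes (3.5) nonsingular. Finally,

$$Df(Z)[\xi]=\frac12\sum_{i<j}\Big[(\mu_i-\mu_j)(E_{ij}+E_{ji})(\Omega+\Psi)_{ij}+(\mu_i+\mu_j)(E_{ji}-E_{ij})(\Omega-\Psi)_{ij}\Big]-\sum_i\mu_ik_i^TAz_i.$$

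Comparing with (3.4) gives the formulas. ∎

The choice $\beta=0$ is always admissible, and gives $G_i=\rho_iM$. To define two further choices, let $\hat\lambda_1\ge\dots\ge\hat\lambda_{d-2p}$ be the eigenvalues of $(\hat t_p\bar M,M)$ on $\mathcal K_Z$, and put

$$\psi_Z(a)=\sum_k\frac1{a-\hat\lambda_k}\qquad(a>\hat\lambda_1).$$

For $\chi\ge1$ and $s_0>0$ define

$$\beta_\chi=\frac2{a_0+\chi+\phi(a_0-\chi)},\quad\text{where }\psi_Z(a_0)=\frac d\nu,\tag{3.6}$$

$$\beta_{\rm sk}=\frac1{1+\tau},\quad\text{where }\psi_Z(1+\tau)=\frac{s_0\tau}{128}.\tag{3.7}$$

**Lemma 3.3.** *Both functions are well defined and admissible. If $M\preceq C\preceq\chi M$, then $\beta_\chi(Z^\star)=1/\chi$.*

*Proof.* In a smooth local basis $W$ of $\mathcal K_Z$,

$$\psi_Z(a)=\operatorname{Tr}\big[(W^T(aM-\hat t_p\bar M)W)^{-1}W^TMW\big],$$

so $\psi$ is smooth in $(Z,a)$. As a function of $a$ it decreases from $\infty$ to $0$, with negative derivative. Each equation therefore has a unique root, which is smooth in $Z$ by the implicit function theorem. In (3.7) the root has $\tau>0$. In (3.6) we have $1/\beta_\chi\ge\max(a_0,\chi)$. In both cases $1/\beta\ge1$ and $1/\beta>\hat\lambda_1$, which proves admissibility.

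If $M\preceq C\preceq\chi M$, then on $\mathcal K^\star$ we have $\chi M-t_p\bar M\succeq L_p\succeq\Delta C\succeq2\nu M$. Thus $\hat\lambda_1\le\chi-2\nu$ and $\psi_{Z^\star}(\chi-\nu)\le d/\nu$. It follows that $a_0\le\chi-\nu$, so $\phi(a_0-\chi)=\chi-a_0$. ∎

### 3.3 Computational Costs

Let $T\ge d$ bound the cost of multiplying a vector by $X$, $Y$ or their transposes. Let $T_{M^{-1}}$ be the cost of applying $M^{-1}$. For $\beta=0$, the systems (3.5) share the Schur complement $B_Z^TM^{-1}B_Z$, up to scaling.

For general $\beta$, we diagonalize the pencil $(\bar M,M)$ once. In that basis each $G_i$ is diagonal. It has at most $2p$ nonpositive entries, because it is positive definite on a subspace of codimension $2p$. Eliminating the positive entries reduces (3.5) to order at most $4p$, so each system costs $O(dp^2)$.

The same elimination, with $aM-\hat t_p\bar M$ in place of $G_i$, handles the scalar equations (3.6) and (3.7). A trial value with more than $2p$ nonpositive entries has $a\le\hat\lambda_1$. Otherwise, the inertia of the bordered matrix decides whether $a>\hat\lambda_1$, and the logarithmic derivative of its determinant is $\psi_Z(a)$.

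**Table 1.** Arithmetic costs.

| Operation | Cost |
|---|---|
| Gradient, $\beta=0$ | $O(Tp+T_{M^{-1}}p+dp^2)$ |
| Gradient, general $\beta$ | $O(Tp+d^2p+dp^3)$ |
| One step of a scalar root finder for (3.6) or (3.7) | $O(dp^2)$ |
| Diagonalizing $(\bar M,M)$, once | $O(d^3)$ |
| Forming $M$ from an SRHT with $s$ rows, once | $O(nd\log n+sd^2)$ |

### 3.4 Conditioning of the Riemannian Hessian

We begin with the limitation of product metrics. The sign-change argument is classical in block diagonal scaling [17].

**Lemma 3.4.** *With $\mu_{p+1}:=0$, every product metric satisfies*

$$\kappa(g)\ge\max_{i\le p}\frac{(\mu_i+\mu_{i+1})(\sigma_i+\sigma_{i+1})}{(\mu_i-\mu_{i+1})(\sigma_i-\sigma_{i+1})}.$$

*Proof.* The map $\xi\mapsto J\xi$ is an isometry of the tangent space, so $\kappa(g)\ge H(J\xi)/H(\xi)$. For $i<p$, take $\Omega=\Psi=e_ie_{i+1}^T-e_{i+1}e_i^T$. For $i=p$, take $k_p=(u_{p+1},v_{p+1})$. Set all other coordinates to zero and apply Lemma 3.1. ∎

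For the metric (3.4), the $\mathcal V$ terms of $H$ and $g^\beta_{Z^\star}$ coincide. Hence $H/g^\beta_{Z^\star}$ is a weighted average of $1$ and of quotients

$$r_i(k)=\frac{k^T(\sigma_i\Sigma-A)k}{k^TG_ik},\qquad0\ne k\in\mathcal K^\star.$$

If all these quotients lie in an interval $[r_-,r_+]$ containing $1$, then $\kappa(g^\beta)\le r_+/r_-$. Both proofs below use this observation.

**Theorem 3.5.**

*(a) If $M\preceq\Sigma\preceq\chi M$, then $\kappa(g^0)\le\chi\kappa_0$.*

*(b) If $M\preceq C\preceq\chi M$, then*

$$\kappa(g^0)\le\chi t_{p+1}\kappa_0,\qquad\kappa(g^{\beta_\chi})\le\frac1\chi+\frac{\chi-\chi^{-1}}\Delta.$$

*Proof.* Write $\sigma'=\sigma_{p+1}$, $t'=t_{p+1}$, and $x=k^TAk/k^T\Sigma k\in[-\sigma',\sigma']$.

In (a),

$$r_i(k)=\Big(1-\frac x{\sigma_i}\Big)\frac{k^T\Sigma k}{k^TMk}\in\Big[1-\frac{\sigma'}{\sigma_p},\ \chi\Big(1+\frac{\sigma'}{\sigma_p}\Big)\Big].$$

In (b) with $\beta=0$, the function $(1-x/\sigma_i)/(1-x)$ decreases in $x$ and equals $1$ at $x=0$. Therefore

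$$r_i(k)=\frac{1-x/\sigma_i}{1-x}\cdot\frac{k^TCk}{k^TMk}\in\Big[\frac{1-\sigma'/\sigma_p}{1-\sigma'},\ \chi\,\frac{1+\sigma'/\sigma_p}{1+\sigma'}\Big].$$

Both intervals contain $1$ and have the claimed endpoint ratios.

For $\beta_\chi$, Lemma 3.3 and (3.2) give

$$r_i(k)=\frac{\chi-t_i}{1-t_i}\cdot\frac{k^TL_ik}{k^T(\chi M-t_i\bar M)k},\qquad L_i\preceq\chi M-t_i\bar M\preceq\chi C-\frac{t_i}\chi\bar C.$$

The ratio $y=k^TCk/k^T\bar Ck$ is at least $t'$, and $(y-t_i)/(\chi y-t_i/\chi)$ is nondecreasing in $y$. Thus $l(t_i)\le r_i(k)\le u(t_i)$, where

$$u(t)=\frac{\chi-t}{1-t},\qquad l(t)=u(t)\,\frac{t'-t}{\chi t'-t/\chi}.$$

On $[0,t')$ the function $u$ is nondecreasing and at least $1$. Also $l(0)=1$, and

$$(\log l)'=\frac1{1-t}-\frac1{\chi-t}-\frac1{t'-t}+\frac1{\chi^2t'-t}\le\frac{\chi-1}{(1-t)(\chi-t)}-\frac{(\chi-1)t'}{(t'-t)(\chi t'-t)}\le0.$$

The last step uses $t'-t\le t'(1-t)$ and $t'\le1$. So $[l(t_p),u(t_p)]$ contains $1$ and all the quotients. Its endpoint ratio is

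$$\frac{\chi t'-t_p/\chi}{t'-t_p}=\frac1\chi+\frac{\chi-\chi^{-1}}\Delta.\qquad∎$$

Since $\kappa_0=(1-t_pt_{p+1})/(t_{p+1}-t_p)$, the smaller of the two bounds in (b) equals

$$\frac{\chi t_{p+1}-t_p\max(\chi^{-1},\chi t_{p+1}^2)}{t_{p+1}-t_p}.\tag{3.8}$$

The bound for $\beta_\chi$ is the better one when $\chi t_{p+1}<1$.

Part (a) does not use $\sigma_1<1$. It also allows a smooth scheme $Z\mapsto M_Z$, with the hypothesis imposed only at $Z^\star$. The normalization of $M$ is no restriction there, since the proof only needs $1$ to lie between the extreme eigenvalues of $(\Sigma,M)$. Scaling $M$ by any one Rayleigh quotient ensures this.

We now turn to sketches, where the error can be controlled much more finely than by a single number $\chi$.

**Theorem 3.6.** *Let $S$ be $(s_0,\eta)$-accurate, with $s_0\ge16d$, and let $M=\mathcal X^TS^TS\mathcal X+\Lambda$. With probability at least $1-3\eta$, the matrix $M$ is SPD and*

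$$\kappa(g^{\beta_{\rm sk}})\le6\left(1+\frac{\min\{\theta(s_0/640),\,2\sigma_{p+1}\}}\Delta\right).$$

*Proof.* Let $\ell_1,\dots,\ell_{d-2p}$ be the eigenvalues of $(L_p,C)$ on $\mathcal K^\star$. By Section 3.1,

$$\Phi(\tau):=\sum_k\frac1{\ell_k+\tau}\le2\sum_{j=p+1}^m\frac1{\Delta_j+\tau}\qquad(\tau\ge0).\tag{3.9}$$

Let $\vartheta>0$ solve $\Phi(\vartheta)=s_0\vartheta/64$. This number does not depend on $S$.

We first bound the sketching error $M-C=\mathcal X^T(S^TS-I)\mathcal X$. Choose a basis $W$ of $\mathcal K^\star$ with

$$W^T(L_p+\vartheta C)W=I,\qquad W^TCW=\operatorname{diag}\big(1/(\ell_k+\vartheta)\big).$$

Both $F=\mathcal XW$ and $F=\sqrt{t_p}\,\mathcal XJW$ satisfy $F^TF\preceq W^TCW$; for the second, use $t_p\bar C\preceq C$ on $\mathcal K^\star$. So both satisfy $\|F\|_2^2\|F\|_F^2\le\Phi(\vartheta)/\vartheta=s_0/64$. The matrix $F=\mathcal XC^{-1/2}$ satisfies $\|F\|_2^2\|F\|_F^2\le d\le s_0/16$.

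Apply Definition 2.1 to these three matrices. With probability at least $1-3\eta$ we have $\frac34C\preceq M\preceq\frac54C$ and, on $\mathcal K^\star$,

$$\pm(M-C)\preceq\tfrac18(L_p+\vartheta C),\qquad\pm t_p(\bar M-\bar C)\preceq\tfrac18(L_p+\vartheta C).$$

Assume this event from now on.

Put $\hat L_i(\tau)=(1+\tau)M-t_i\bar M$. Then

$$\hat L_i(\tau)-(L_i+\tau C)=(M-C)-t_i(\bar M-\bar C)+\tau(M-C).$$

Since $0<t_i\le t_p$, on $\mathcal K^\star$ the right side lies between $\pm[\frac14(L_p+\vartheta C)+\frac\tau4C]$. Using $L_p\preceq L_i$, we obtain for all $i\le p$ and all $\tau\ge\vartheta$

$$\tfrac12(L_i+\tau C)\preceq\hat L_i(\tau)\preceq\tfrac32(L_i+\tau C)\quad\text{on }\mathcal K^\star.\tag{3.10}$$

Next we locate the root of (3.7) at $Z^\star$. By (3.10), $1+\vartheta>\hat\lambda_1$. The trace formula for $\psi$ gives

$$\tfrac12\Phi(\tau)\le\psi_{Z^\star}(1+\tau)\le\tfrac52\Phi(\tau)\qquad(\tau\ge\vartheta).$$

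In particular $\psi_{Z^\star}(1+\vartheta)\ge s_0\vartheta/128$, so the root $\tau$ is at least $\vartheta$. By (3.9) it then satisfies $s_0\tau/128\le5\sum_j(\Delta_j+\tau)^{-1}$. Hence

$$\vartheta\le\tau\le\theta(s_0/640).$$

Finally, fix $i$ and $k$, and write $\ell=k^TL_ik/k^TCk$ and $\ell_0=1-t_i$. By (3.2) and (3.10),

$$r_i(k)=\frac{\ell_0+\tau}{\ell_0}\cdot\frac{k^TL_ik}{k^T\hat L_i(\tau)k}\in\big[\tfrac23q,\,2q\big],\qquad q:=\frac{1+\tau/\ell_0}{1+\tau/\ell}.$$

The number $q$ lies between $1$ and $\ell/\ell_0$. By (3.3),

$$\Delta\le1-t_i/t_{p+1}\le\ell\le1-t_it_{p+1}\le1-t_i^2\le2\ell_0.$$

This gives $q\le2$ and $1/q\le1+\tau/\Delta$. It also gives

$$\ell_0-\ell\le\frac{t_i}{t_{p+1}}(1-t_{p+1})\le2\sigma_{p+1},$$

so $1/q\le\max(1,\ell_0/\ell)\le1+2\sigma_{p+1}/\Delta$. All quotients therefore lie in

$$\Big[\tfrac23\big(1+\min\{\tau,2\sigma_{p+1}\}/\Delta\big)^{-1},\ 4\Big],$$

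and this interval contains $1$. ∎

Together with (2.1), this proves (1.4). Rule (3.7) needs no estimate of $\theta$ or of the trailing correlations.

A simpler form of the bound uses

$$s^\star:=\frac1\Delta\sum_{j=p+1}^m\frac1{\Delta_j}.$$

By (1.2), $\theta(s)/\Delta\le s^\star/s$. Thus $s_0\ge\max(16d,640s^\star)$ gives $\kappa(g^{\beta_{\rm sk}})\le12$.

## 4 Theoretical Illustrations and Optimality

### 4.1 Three Simple Examples

Each example compares our bounds with Lemma 3.4, which applies even to product metrics built from the exact Gram matrices.

**Example 4.1. Close leading correlations.** Let $p=2$ and $(\sigma_1,\sigma_2,\sigma_3)=(\frac12+\gamma,\frac12,\frac14)$. Every product metric has $\kappa(g)\ge1/\gamma$. With the same preconditioner as in [2], Theorem 3.5(a) gives $\kappa(g)\le3\chi$.

**Example 4.2. Strongly correlated data.** Let $p=1$, $\sigma_1=1-\gamma$ and $\sigma_2=1-2\gamma$. Every product metric has $\kappa(g)\ge2/\gamma-3$. Theorem 3.5(b) gives $\kappa(g)\le2\chi$.

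**Example 4.3. A near tie at the cutoff.** Let $p=1$, $d_x=d_y=m\ge4$, $\sigma_1=\frac12$, $\sigma_2=\frac12-\frac1m$ and $\sigma_3\le\frac14$. Every product metric has $\kappa(g)\ge m-1$. Here $s^\star\le5m^2$, so a Gaussian sketch with $O(m^2)$ rows gives $\kappa(g)\le12$. A constant bound from (1.3) would require $\chi=1+O(1/m)$, and hence of order $m^3$ Gaussian rows.

### 4.2 Lower Bounds for Preconditioners and Sketches

With unrestricted access to the data one could take $g_{Z^\star}=H$. A lower bound must therefore specify what the metric is computed from. Both of our bounds rest on the following lemma.

**Lemma 4.4.** *Let $H,H',g$ be positive definite forms. Suppose that $H'(\xi)\ge K H(\xi)$ and $H(\xi')\ge KH'(\xi')$ for some nonzero $\xi,\xi'$ and some $K>0$. Then $\kappa(H,g)\kappa(H',g)\ge K^2$.*

*Proof.* Multiply the inequalities

$$\kappa(H,g)\ge\frac{H(\xi')g(\xi)}{H(\xi)g(\xi')},\qquad\kappa(H',g)\ge\frac{H'(\xi)g(\xi')}{H'(\xi')g(\xi)}.\qquad∎$$

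A *$q$-query rule* is a deterministic procedure that is given $M$, $\chi$, $N$, $Z^\star$ and $\sigma_1,\dots,\sigma_{p+1}$. It may compute $q$ adaptively chosen products of $\Sigma_{xx}$, $\Sigma_{yy}$, $\Sigma_{xy}$ or $\Sigma_{xy}^T$ with vectors. It then outputs an inner product on $T_{Z^\star}\mathcal M$. The metrics of Theorem 3.5 come from such rules, with $q=2p$.

**Theorem 4.5.** *Fix $\chi\ge1$, numbers $\sigma_1,\dots,\sigma_{p+1}$ as in (2.2), and $d_x=d_y\ge p+q+2$. For every $q$-query rule:*

*(a) some instance with these leading correlations and $M\preceq\Sigma\preceq\chi M$ has $\kappa(g)\ge\chi\kappa_0$;*

*(b) some instance with these leading correlations and $M\preceq C\preceq\chi M$ has $\kappa(g)$ at least the right side of (1.3).*

*Proof.* Write $t'=t_{p+1}$. For SPD matrices $P,Q$ of order $m-p$, consider

$$\Sigma_{xx}=\Sigma_{yy}=\operatorname{blkdiag}\Big(I_p,\frac{P+Q}2\Big),\qquad\Sigma_{xy}=\operatorname{blkdiag}\Big(\operatorname{diag}(\sigma_1,\dots,\sigma_p),\frac{P-Q}2\Big).$$

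Denote the resulting matrices $\Sigma$ and $C$ by $\Sigma(P,Q)$ and $C(P,Q)$. On the trailing coordinates $(x,y)$, the form $C(P,Q)$ equals

$$\tfrac12(x-y)^TP(x-y)+\tfrac12(x+y)^TQ(x+y).\tag{4.1}$$

So $C(P,Q)$ is SPD, and these matrices are realized by unregularized data.

The remaining correlations are $|1-\lambda|/(1+\lambda)$, where $\lambda$ runs over the eigenvalues of $(Q,P)$. In our instances these eigenvalues lie in $[t',1/t']$ and include $t'$. All instances therefore share $\sigma_1,\dots,\sigma_{p+1}$, the minimizer $U^\star=V^\star=[I_p,0]^T$, and its tangent space. If the only nonzero coordinate of $\xi$ is $k_p=(0,x,0,x)$, then Lemma 3.1 gives

$$H(\xi)=\mu_p(1+\sigma_p)\,x^T(Q-t_pP)x.\tag{4.2}$$

The base instance is $(P,Q)=(I,t'I)$. For a unit vector $e$, the modified instance is

$$P_e=I+(a-1)ee^T,\qquad Q_e=t'I+(b-t')ee^T.$$

The parameters are chosen as follows.

* In (a), take $a=\chi t'$, $b=\chi$ and $M=\Sigma(I,t'I)$.
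* In (b), take $a=\max(\chi^{-1},\chi t'^2)$, $b=\chi t'$ and $M=C(\min(1,a)I,t'I)$.

In both cases $b/a\in[t',1/t']$. The hypothesis on $M$ holds for the base instance and for every modified one. In (a) this follows from $a+b=\chi(1+t')$. In (b) it follows from (4.1) and $\chi^{-1}\le a\le\chi$.

Run the rule on the base instance. Choose orthonormal vectors $e,e'$ orthogonal to the trailing parts of all $q$ query vectors. The instances modified at $e$ and at $e'$ return the same answers, so they receive the same inner product. Apply Lemma 4.4 using (4.2) with $x=e$ and $x=e'$. One of the two instances then has

$$\kappa(g)\ge\frac{b-t_pa}{t'-t_p}.$$

This is $\chi\kappa_0$ in (a) and (3.8) in (b). ∎

A *sketching rule* draws $S\in\mathbb R^{s\times n}$ from any distribution independent of the data. It is given $S$, $SX$, $SY$, $\Sigma$, $N$, $Z^\star$ and all canonical correlations. It outputs an inner product on $T_{Z^\star}\mathcal M$, measurably and possibly at random.

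Given a list $\sigma_1\ge\dots\ge\sigma_m$ of correlations satisfying (2.2), let $\mathcal D$ be the set of unregularized data pairs whose correlations $\tilde\sigma_j$ satisfy

$$\tilde\sigma_j=\sigma_j\quad(j\le p+1),\qquad\tilde\sigma_j\le\sigma_{j-1}\quad(j>p+1).$$

For every member of $\mathcal D$, the sum in (1.2) is at most twice the sum for the given list. By (2.1), the upper bound (1.4) holds uniformly on $\mathcal D$, with the function $\theta$ of the given list.

**Theorem 4.6.** *Let $\min(d_x,d_y)\ge p+2$ and $n\ge d+33(s+3)$. For every sketching rule there is a pair in $\mathcal D$, with $\Sigma=I$, for which with probability at least $1/7$*

$$\kappa(g)\ge\frac1{800}\left(1+\frac{\min\{\theta(s),\sigma_{p+1}\}}\Delta\right).$$

*Proof.* Write

$$\sigma=\sigma_{p+1},\qquad\omega=1-\sigma^2,\qquad\zeta=\min\{\theta(s),\sigma\},\qquad c=1/128.$$

If $\Delta>\sigma$, the claim follows from $\kappa(g)\ge1$. So assume $\Delta\le\sigma$, and by symmetry assume $m=d_x\ge d_y$. Trailing coordinates are indexed by $p+1,\dots,m$. Let $\mathcal I$ be this index set with $d_y$ removed.

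*A family of instances.* Set

$$\gamma_j=\max\Big\{\frac{\sigma^2-\sigma_j^2}{1-\sigma_j^2},\ \sigma\zeta\Big\}\quad(j\in\mathcal I),\qquad\gamma_{d_y}=\sigma^2,\qquad D_j=\frac\omega{1-\gamma_j}.$$

Then $\sigma\zeta\le\gamma_j\le\sigma^2$, $\ 1-\sigma_j^2\le D_j\le1$, and $D_j-\omega=\gamma_jD_j$. Also $D_j=1$ for $j\ge d_y$.

Since $(\sigma+\sigma_j)/(1+\sigma_j)\le2\sigma/(1+\sigma)$, the first entry in the maximum is at most $\sigma(1-t_{p+1}/t_j)\le\sigma\Delta_j$. The term $j=d_y$ of (1.2) is no larger than the term $j=p+1$. Consequently

$$\Gamma:=\sum_{j\in\mathcal I}\frac1{\gamma_j}\ge\frac1\sigma\sum_{j\in\mathcal I}\frac1{\Delta_j+\theta(s)}\ge\frac{s\zeta}{2\sigma}.\tag{4.3}$$

Let $h=c\omega\zeta/\sigma\le c$. For $j\in\mathcal I$ put $\pi_j=1/(\gamma_j\Gamma)$ and $h_j=h\pi_j$, and put $h_{d_y}=1-h$. For signs $\epsilon\in\{\pm1\}^{\mathcal I}$, with $\epsilon_{d_y}:=1$, let $w_\epsilon$ have entries $\epsilon_j\sqrt{h_j\gamma_jD_j}$.

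Let $R_\epsilon$ be the $(m-p)\times(d_y-p)$ matrix whose columns are $\sqrt{1-D_j}\,e_j$ for $p<j<d_y$, followed by $w_\epsilon$. With $D=\operatorname{diag}(D_j)$,

$$Q_\epsilon:=I-R_\epsilon R_\epsilon^T=D-w_\epsilon w_\epsilon^T.$$

Instance $\epsilon$ has $\Sigma=I$ and $\Sigma_{xy}=\operatorname{blkdiag}(\operatorname{diag}(\sigma_1,\dots,\sigma_p),R_\epsilon)$.

We have $w_\epsilon^T(D-\omega I)^{-1}w_\epsilon=\sum_jh_j=1$. So $Q_\epsilon-\omega I$ is positive semidefinite, with null vector $x_\epsilon=(D-\omega I)^{-1}w_\epsilon$. In particular $\|R_\epsilon\|_2=\sigma$. By interlacing, the $(k+1)$-st largest eigenvalue of $R_\epsilon R_\epsilon^T$ is at most the $k$-th largest entry of $I-D$, and hence at most $\sigma_{p+k}^2$. Thus every instance belongs to $\mathcal D$.

The matrices $Q_\epsilon$ are conjugate under sign changes, so all instances have the same correlations. They also share $Z^\star$ and its tangent space.

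*The Hessians are far apart.* Let $H_\epsilon$ be the Hessian form of instance $\epsilon$. If the only nonzero coordinate of $\xi$ is $k_p=(0,x,0,y)$, then

$$H_\epsilon(\xi)=\mu_p\big[\sigma_p(\|x\|^2+\|y\|^2)-2x^TR_\epsilon y\big]\ge\frac{\mu_p}{\sigma_p}\big[(\sigma_p^2-\sigma^2)\|x\|^2+x^T(Q_\epsilon-\omega I)x\big].$$

Equality holds for $y=R_\epsilon^Tx/\sigma_p$. Let $\xi_\epsilon$ correspond to $x=x_\epsilon$ and this $y$.

For two sign vectors put $\delta=\delta(\epsilon,\epsilon')=\sum_{j:\epsilon_j\ne\epsilon'_j}\pi_j\le1$. Then

$$x_\epsilon^T(Q_{\epsilon'}-\omega I)x_\epsilon=1-(1-2h\delta)^2\ge4(1-c)h\delta,$$

$$\|x_\epsilon\|^2=\sum_j\frac{h_j}{\gamma_jD_j}\le\frac1{\sigma^2}+\frac h{\sigma\zeta\omega}=\frac{1+c}{\sigma^2}.$$

Moreover $(\sigma_p-\sigma)/(1-\sigma)\le\Delta$ and $\sigma_p+\sigma\le2\sigma+\Delta\le3\sigma$, so $\sigma_p^2-\sigma^2\le3\sigma\omega\Delta$. Combining these estimates gives

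$$\frac{H_{\epsilon'}(\xi_\epsilon)}{H_\epsilon(\xi_\epsilon)}\ge1+\frac{4c(1-c)}{3(1+c)}\cdot\frac{\zeta\delta}\Delta\ge1+\frac{\zeta\delta}{100\Delta}.\tag{4.4}$$

*Neighboring instances have similar sketches.* Let $W_\epsilon$ be the matrix $I+A$ of instance $\epsilon$. Take $[X,Y]=OW_\epsilon^{1/2}$, where $O$ is uniform among $n\times d$ matrices with orthonormal columns.

Suppose that $\epsilon$ and $\epsilon'$ differ only at $j$. Then $W_\epsilon$ and $W_{\epsilon'}$ have equal determinants and differ in one symmetric pair of entries. On the trailing coordinates, the off-diagonal block of $W_\epsilon^{-1}$ is $-Q_\epsilon^{-1}R_\epsilon$. Also

$$Q_\epsilon^{-1}w_\epsilon=\frac{D^{-1}w_\epsilon}{1-b},\qquad b:=w_\epsilon^TD^{-1}w_\epsilon=\sum_kh_k\gamma_k\le\sigma^2.$$

By (4.3),

$$\operatorname{Tr}(W_\epsilon^{-1}W_{\epsilon'})-d=4(w_\epsilon)_j(Q_\epsilon^{-1}w_\epsilon)_j=\frac{4h_j\gamma_j}{1-b}\le\frac{4h}{\Gamma\omega}\le\frac1{16s}.$$

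Lemma A.1 now shows that the inputs of the rule under $\epsilon$ and under $\epsilon'$ are within total variation distance $1/2$.

*Reduction to testing.* Draw $\epsilon$ uniformly, and let $g$ be the output of the rule. Let $\hat\epsilon$ minimize $\kappa(H_{\epsilon'},g)$ over $\epsilon'$, with ties broken in a fixed order.

The total variation bound gives $\Pr(\hat\epsilon_j\ne\epsilon_j)\ge1/4$ for every $j\in\mathcal I$. Hence $\mathbb E\,\delta(\epsilon,\hat\epsilon)\ge1/4$. Since $\delta\le1$, it follows that $\delta(\epsilon,\hat\epsilon)\ge1/8$ with probability at least $1/7$. On that event, Lemma 4.4 and (4.4) give

$$\kappa(H_\epsilon,g)^2\ge\kappa(H_\epsilon,g)\,\kappa(H_{\hat\epsilon},g)\ge\Big(1+\frac\zeta{800\Delta}\Big)^2.$$

By averaging, some fixed $(\epsilon,O)$ satisfies this with probability at least $1/7$ over the randomness of the rule. ∎

Theorem 4.6 also shows that the sketch size $s^\star$ is necessary. Since $\Delta_j+\theta\le\Delta_j(1+\theta/\Delta)$, equation (1.2) gives $1+\theta(s)/\Delta\ge\sqrt{s^\star/s}$. The lower bound is therefore at least

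$$\frac1{800}\min\Big\{\sqrt{s^\star/s},\ \sigma_{p+1}/\Delta\Big\}.$$

So in the range of the theorem, unless $\sigma_{p+1}/\Delta$ is itself bounded, a bounded condition number on $\mathcal D$ requires $\Omega(s^\star)$ rows.

## 5 Conclusions

We determined how well the Riemannian Hessian of CCA can be conditioned from a preconditioner or from an oblivious sketch, for any number of correlations. The answer is exact for preconditioners and tight up to absolute constants for sketches. It is attained by one explicit family of smooth metrics, whose gradients require $O(p)$ products with the data. Product metrics can be worse by an unbounded factor.

Like the bounds they improve, these results concern the Hessian at the optimum, and hence asymptotic convergence. We have not bounded the size of the region in which the asymptotic rate applies, which may depend on the gaps among the leading correlations. That question and a numerical study remain for future work.

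## Appendix A. Further Details on the Lower Bound for Sketches

We write $d_{TV}$ for the supremum over events of the difference in probability. We use the following theorem of Diaconis and Freedman [16]. Let $z$ consist of the first $s\le n'-4$ coordinates of a uniform point on the sphere of radius $\sqrt{n'}$ in $\mathbb R^{n'}$. Then

$$d_{TV}\big(z,\mathcal N(0,I_s)\big)\le\frac{2(s+3)}{n'-s-3}.\tag{A.1}$$

**Lemma A.1.** *Let $n\ge d+33(s+3)$, let $S\in\mathbb R^{s\times n}$ be fixed, and let $O$ be uniform among $n\times d$ matrices with orthonormal columns. Let $W,W'$ be SPD matrices of order $d$ with*

$$\det W=\det W',\qquad\operatorname{rank}(W'-W)\le2,\qquad\operatorname{Tr}(W^{-1}W')-d\le\frac1{16s}.$$

*Then $d_{TV}(SOW^{1/2},SOW'^{1/2})\le1/2$.*

*Proof.* The pencil $(W',W)$ has eigenvalues $e^\alpha,e^{-\alpha},1,\dots,1$, where $2\cosh\alpha-2\le1/(16s)$. So we can write $W=B^TB$ and $W'=B^T(D_1D_2)^2B$. Here $D_1$ scales the first coordinate by $e^{\alpha/2}$, and $D_2$ scales the second by $e^{-\alpha/2}$.

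The law of $O$ is invariant under right multiplication by orthogonal matrices, and $d_{TV}$ is invariant under invertible linear maps. The distance in question therefore equals

$$d_{TV}(SO,SOD_1D_2)\le d_{TV}(SO,SOD_1)+d_{TV}(SO,SOD_2).$$

Each term on the right concerns the scaling of one column $o$ of $O$. Conditional on the other columns, $o$ is uniform on the unit sphere of a subspace of dimension $n'=n-d+1$. In a suitable orthonormal basis of that subspace, $So$ is a linear function of the first $s$ coordinates of $o$. So each term is at most $d_{TV}(z,e^{\pm\alpha/2}z)$, with $z$ as in (A.1).

By (A.1), replacing $z$ by a standard Gaussian in both arguments changes this distance by at most $2\cdot\frac1{16}$. The Kullback–Leibler divergence of $\mathcal N(0,e^{\pm\alpha}I_s)$ from $\mathcal N(0,I_s)$ is

$$\frac s2\,(e^{\pm\alpha}-1\mp\alpha)\le\frac s2\,(2\cosh\alpha-2)\le\frac1{32}.$$

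By Pinsker's inequality, the two Gaussians are within distance $1/8$. Each of the two terms is therefore at most $1/4$. ∎
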